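# Linear Ranking with Downward-Closed Invariants Is Ackermann-Complete for Single-Path Loops over the Natural Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Amram (2014) considered the problem of deciding whether a single-path linear-constraint loop over the natural numbers, with a precondition, has a linear ranking function supported by a downward-closed inductive invariant. He proved it EXPSPACE-hard and gave no upper bound. We show that it is decidable and Ackermann-complete under primitive-recursive reductions, even for deterministic loops. The upper bound follows from a more general theorem: the strongest downward-closed inductive invariant of every such loop is computable. This extends the Karp–Miller theorem from Petri nets to arbitrary conjunctions of linear constraints over the natural numbers. We also show that checking a given function is in TOWER, hence strictly easier than finding one, and that the existence problem is undecidable for loops with two paths.

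## 1 Introduction

A termination proof for a loop with a precondition, or *lasso*, usually has two parts: a ranking function, and an invariant under which this function is bounded and decreasing. This paper concerns the complete search for both parts, when the ranking function is linear and the invariant is a union of boxes with a corner at the origin. Neither the number of boxes nor their sizes are bounded in advance. Figure 1 shows a loop for which such a disjunction is useful.

$$
\begin{array}{l}
Y=0;\\
\textit{while } Z>0 \textit{ do}\\
\qquad X'=Y,\quad Y'=X,\quad Z'\le Z-1+X,\quad Z'\le Z-1+Y
\end{array}
$$

*Figure 1. A loop over $\mathbb N$. The downward-closed invariant $X=0\lor Y=0$ supports the ranking function $Z$. Every convex invariant contains $(2,0,1)$ and $(0,2,1)$, and therefore the non-terminating state $(1,1,1)$.*

Without a precondition, the existence of a linear ranking function is decidable in polynomial time over the rationals [18] and is coNP-complete over the integers [3]. Ben-Amram [2] gave the first lower bounds in the presence of a precondition. He considered ranking on the exact set of reachable states, on a convex polyhedral invariant, and on a downward-closed invariant. For the last of these he proved EXPSPACE-hardness, by expressing a Petri net as a loop.

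Recent progress on the first two versions, and on neighbouring questions, has been negative. Ranking on the reachable states of a rational loop is undecidable [24]. So are termination of integer loops [12, 24] and the existence of polyhedral safety invariants for linear programs [16]. For downward-closed invariants, we know of no result beyond [2].

We settle this case. For single-path loops over $\mathbb N$, the problem is decidable and Ackermann-complete (Corollary 3.6 and Theorem 4.1). In particular, it has no primitive-recursive algorithm.

The main step reverses the direction of Ben-Amram's reduction, by carrying the forward analysis of Petri nets over to loops. We prove that the strongest downward-closed inductive invariant of any single-path loop over $\mathbb N$ is computable (Theorem 3.1). No assumption is made on the coefficients.

For Petri nets this is the theorem of Karp and Miller [13], which rests on the fact that a gain made once can be repeated forever. Loops do not have this property. The loop $2X'\le X+20$ leads from $0$ to $10$, but never beyond $19$. Moreover, a variable that is unbounded at one step may be bounded at the next. We use linear-programming duality to show that a set of variables either can sustain a surplus forever, or admits a valuation that decays geometrically. Every sufficiently large growth passes through a set of the first kind, and a large gain on such a set can be repeated.

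Two further results delimit the theorem. Checking whether a *given* function has a supporting downward-closed invariant is in TOWER (Section 5). For loops with two paths, the existence problem is undecidable (Section 6).

## 2 Preliminaries

### 2.1 Loop representation

A *single-path loop* over $\mathbb N$ consists of initial states and transitions
$$
\mathcal I=\{x\in\mathbb N^n : Cx\le c\},\qquad
\mathcal Q=\{(x,x')\in\mathbb N^{2n} : Ax+A'x'\le a\},
$$
with integer coefficients written in binary. The guard is included among the constraints of $\mathcal Q$. In a *multi-path* loop, $\mathcal Q$ is a finite union of such sets. Unless stated otherwise, loops are single-path and over $\mathbb N$.

A loop is *deterministic* if every state has at most one successor. It has *partially-specified input* if its precondition fixes some variables and leaves the others free.

For a finite set $P$ of vectors, let $P^*$ be the set of finite sums of elements of $P$, including $0$. We use the following standard fact [11, 22].

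**FACT 2.1.** The integer solutions of a system of linear inequalities with integer coefficients form a set $B+P^*$. The finite sets $B$ (*bases*) and $P$ (*periods*) have entries of at most exponential magnitude and are computable in exponential time.

If all solutions are non-negative, then $B$ and $P$ can be taken non-negative.

### 2.2 Ranking functions and invariants

An affine function $\rho$ with rational coefficients is a *linear ranking function* (LRF) for a set of transitions if each $(x,x')$ in the set satisfies $\rho(x)\ge0$ and $\rho(x)-\rho(x')\ge1$. An *inductive invariant* is a set of states that contains $\mathcal I$ and is closed under transitions. It *supports* $\rho$ if $\rho$ is an LRF for the transitions whose source it contains.

**DEFINITION 2.2.** The problem $\mathrm{LinRF}^{\downarrow}$ is the following.

- **Instance:** a single-path loop over $\mathbb N$, with a precondition.
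- **Question:** does some downward-closed inductive invariant support an LRF?

The intersection of all downward-closed inductive invariants is again such an invariant. We denote it by $\mathit{COV}$. It supports every function that any of the others supports.

A *lossy computation* is a sequence of transitions $(x_t,x'_t)$ in which $x_0$ is below an initial state and $x_{t+1}\le x'_t$. A state belongs to $\mathit{COV}$ exactly when it is below an initial state or below the last target of a finite lossy computation.

An *extended state* is an element $x$ of $(\mathbb N\cup\{\omega\})^n$. We use the following notation.

- ${\downarrow}x$ is the set of states in $\mathbb N^n$ below $x$.
- $\Omega(x)$ is the set of positions at which $x$ is $\omega$.
- $\|x\|$ is the maximum of $1$ and the finite entries of $x$.
- For $S\subseteq[n]=\{1,\dots,n\}$, the vectors $\mathbf 1_S$ and $\omega_S$ have $1$, respectively $\omega$, on $S$ and $0$ elsewhere.

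By Dickson's lemma, every downward-closed set is a finite union of sets ${\downarrow}x$. To *compute* the set is to find such a representation.

### 2.3 Complexity classes

Let $F_1(s)=2s$, let $F_{j+1}(s)$ be the result of applying $F_j$ to $1$ a total of $s$ times, and let $\mathrm{Ack}(k)=F_k(k)$. A bound is *Ackermannian* if it has the form $\mathrm{Ack}(p(s))$, where $s$ is the input size and $p$ is primitive recursive.

The class ACKERMANN consists of the problems decidable in Ackermannian time. Hardness refers to primitive-recursive many-one reductions. The strictly smaller class TOWER allows as running time a tower of exponentials of elementary height. See [20] for both classes.

A sequence $v_0,v_1,\dots$ in $\mathbb N^d$ is *bad* if there are no $i<j$ with $v_i\le v_j$.

**FACT 2.3** ([9]; see also [20]). There is a primitive-recursive function $p$ such that every bad sequence in $\mathbb N^d$ in which the entries of $v_j$ are at most $N^{j+1}$ has length at most $\mathrm{Ack}(p(d+N))$.

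## 3 The Strongest Downward-Closed Invariant

In this section we prove the following theorem and then apply it to ranking functions.

**THEOREM 3.1.** *For a single-path loop over $\mathbb N$ with a precondition, $\mathit{COV}$ is computable in Ackermannian time.*

Write $\mathcal Q=B+P^*$. Let $\beta\ge1$ bound the entries of $B$ and $P$, and put $\kappa=2n\beta$. We split a vector $h\in\mathbb N^{2n}$ as $(h^-,h^+)$. A period $p$ can be viewed as an activity that consumes $p^-$ and yields $p^+$. Since there is only one path, every activity may be added to every transition.

### 3.1 Steps between extended states

For $S\subseteq[n]$, an *$S$-period* is a period $p$ with $\operatorname{supp}p^-\subseteq S$. Let $f(S)$ be the union of the sets $\operatorname{supp}p^+$ over all $S$-periods. The map $f$ is monotone.

Define the *level* of $S$ by
$$\operatorname{lev}(S)=\liminf_{t\to\infty}|f^t(S)|\in\{0,\dots,n\}.$$
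Then $\operatorname{lev}(f(S))=\operatorname{lev}(S)$, and
$$
f^t(U)\supsetneq f^t(W)\text{ for all }t\ge0\quad\Longrightarrow\quad \operatorname{lev}(U)>\operatorname{lev}(W). \tag{1}
$$
The level of an extended state $x$ is that of $\Omega(x)$.

For extended states, write $x\to x'$ if some $h\in\mathcal Q$ satisfies
$$h^-\le x,\qquad x'=h^++\omega_{f(\Omega(x))}.$$
Such a step preserves the level. Call $x$ *sound* if ${\downarrow}x\subseteq\mathit{COV}$.

**LEMMA 3.2.**

1. *Every successor of $x$ arises from a base plus at most $n\|x\|$ periods. The union of the sets ${\downarrow}x'$ over these successors is the downward closure of $\{h^+:h\in\mathcal Q,\ h^-\le x\}$. In particular, successors of sound states are sound.*
2. *Let $x\to x'$ by means of $h$. Suppose that $S\supseteq\Omega(x)$, and that the entries of $x$ outside $S$ are at most $\mu$, where $\mu\ge1$. Then $h=g+e$, where $g$ is a sum of $S$-periods and the entries of $e$ lie in $[0,\kappa\mu]$. Hence the entries of $x'$ outside $f(S)$ are at most $\kappa\mu$. In particular, $\|x'\|\le\kappa\|x\|$.*
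3. *If $x\to x'$, $g\in P^*$ and $y\ge x+g^-$, then $y$ has a successor $y'\ge x'+g^+$.*

*Proof.* For part 2, write $h$ as a base plus periods. Each summand that is a period but not an $S$-period contributes at least $1$ to an entry of $h^-$ outside $S$. So there are at most $n\mu$ such summands. Together with the base they form $e$, whose entries are at most $\beta(1+n\mu)\le\kappa\mu$.

For part 1, note that adding or removing $\Omega(x)$-periods affects neither the condition $h^-\le x$ nor the state $x'$. Removing all of them leaves at most $n\|x\|$ periods. Adding many copies of each makes $h^+$ arbitrarily large on $f(\Omega(x))$ and does not change it elsewhere.

For part 3, use the transition $h+g$ and the monotonicity of $f$. ∎

### 3.2 Streams and prices

Let $W\subseteq S\subseteq[n]$, and put $W_t=f^t(W)$ and $S_t=f^t(S)$. We think of the variables in $W$ as unlimited and of those in $S\setminus W$ as large. The pair $(W_t,S_t)$ takes at most $3^n$ values. Hence there is a $q$, with $1\le q\le3^n$, such that this sequence of pairs has period $q$ from index $q$ on.

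A *stream* for $(W,S)$ is a sequence $g_0,g_1,\dots$, also of period $q$ from index $q$ on, such that for every $t$:

- (S1) $g_t$ is a sum of $S_t$-periods;
- (S2) $g_t^+\ge g_{t+1}^-$ outside $W_{t+1}$;
- (S3) $g_t^-$ has a non-zero entry outside $W_t$.

**LEMMA 3.3.** *In exponential time one can compute an integer $\Gamma\ge2$ and, for each pair $W\subseteq S$, one of the following objects:*

- *a stream whose entries are at most $\Gamma$;*
- *a periodic sequence of price vectors $\pi_t$ $(t\ge q)$, where $\pi_t$ is zero on $W_t$ and has entries in $[1,\Gamma]$ elsewhere, such that*
$$
\pi_{t+1}\cdot p^+\le(1-1/\Gamma)\,\pi_t\cdot p^-\quad\text{for every }S_t\text{-period }p. \tag{2}
$$

*Proof.* Let $|u|_t$ be the sum of the entries of $u$ outside $W_t$. Take a rational unknown $\xi_{t,p}\ge0$ for each $q\le t<2q$ and each $S_t$-period $p$. Put $g_t=\sum_p\xi_{t,p}\,p$, and extend this periodically to all $t\ge q$. Consider the linear system
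$$
g_t^+\ge g_{t+1}^-\text{ outside }W_{t+1}\quad(q\le t<2q),\qquad \sum_{t=q}^{2q-1}|g_t^-|_t\ge1. \tag{3}
$$

*Suppose that (3) is feasible.* Scale a solution to make it integral. Then define $g_{q-1},\dots,g_0$ in turn, as follows. The support of $g_{t+1}^-$ lies in $f(S_t)$, so some sum $g_t$ of at most $n\|g_{t+1}^-\|$ $S_t$-periods satisfies $g_t^+\ge g_{t+1}^-$. This gives (S1) and (S2).

If $g_t^-$ were supported in $W_t$, then $g_t$ would be a sum of $W_t$-periods. So $g_t^+$, and by (S2) also $g_{t+1}^-$, would be supported in $W_{t+1}$. This would persist at all later indices, contradicting periodicity and the last inequality of (3). Thus (S3) holds.

*Suppose that (3) is infeasible.* Farkas' lemma gives a periodic sequence of vectors $\sigma_t\ge0$, with $\sigma_t$ zero on $W_t$, such that
$$\sigma_{t+1}\cdot p^+\le\sigma_t\cdot p^--|p^-|_t\quad\text{for every }S_t\text{-period }p.$$
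We also have $|p^+|_{t+1}\le n\beta\,|p^-|_t$. Indeed, the left side is at most $n\beta$, and it vanishes when $p$ is a $W_t$-period. Put $\pi_t=n\beta\,\sigma_t+\mathbf 1_{[n]\setminus W_t}$. Then
$$\pi_{t+1}\cdot p^+\le n\beta\,\sigma_t\cdot p^-=\pi_t\cdot p^--|p^-|_t .$$
This implies (2) whenever $\Gamma$ bounds all the prices.

There are $3^n$ pairs, and each system has exponential size. All the solutions can therefore be found in exponential time. Choose $\Gamma$ to bound every entry obtained. ∎

We call $(W,S)$ *live* if (3) is feasible, and we fix the stream computed for it. By (S1) and (S3), a live pair has $S\ne W$.

### 3.3 Growth and acceleration

Call an extended state $x$ *$m$-rich* if there is a live pair $(\Omega(x),S)$ such that all entries of $x$ on $S$ exceed $m$. Such a state has a finite entry greater than $m$. Put
$$L=3^n+2n\Gamma^2,\qquad \Lambda=2n\Gamma^2\kappa^{\,n(L+1)+1}.$$

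**LEMMA 3.4.** *If $x_0\to\dots\to x_T$, with $\|x_0\|\le m$ and $\|x_T\|>\Lambda m$, then some $x_t$ is $m$-rich.*

*Proof.* By truncating the sequence, we may assume that $H=\|x_T\|$ is the largest norm in it. A step multiplies the norm by at most $\kappa$, so $T>L$. Let $y_0,\dots,y_L$ be the last $L+1$ states.

These states have at most $n(L+1)$ finite entries in total. Hence, for some $\mu=\kappa^km$ with $0\le k\le n(L+1)$, none of their entries lies in $(\mu,\kappa\mu]$. Let $W=\Omega(y_0)$, and let $S$ be the set of positions at which $y_0$ exceeds $\mu$. If $(W,S)$ is live, then $y_0$ is $m$-rich and we are done. Suppose that it is not live.

We have $\Omega(y_t)=W_t$. Moreover, the entries of $y_t$ outside $S_t$ are at most $\mu$. This follows by induction: Lemma 3.2(2) bounds the entries of $y_{t+1}$ outside $S_{t+1}$ by $\kappa\mu$, and the choice of $\mu$ improves the bound to $\mu$.

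For $3^n\le t\le L$, let $V_t=\pi_t\cdot y_t$, where $0\cdot\omega=0$. Decompose the transition used in $y_t\to y_{t+1}$ as $g+e$, according to Lemma 3.2(2) with the set $S_t$. Since $g^-\le y_t$, inequality (2) gives
$$V_{t+1}=\pi_{t+1}\cdot(g^++e^+)\le(1-1/\Gamma)V_t+n\Gamma\kappa\mu.$$
Also $V_{3^n}\le n\Gamma H$, and $(1-1/\Gamma)^{2n\Gamma^2}\le1/(2n\Gamma)$. Therefore
$$H\le V_L\le H/2+n\Gamma^2\kappa\mu .$$
It follows that $H\le2n\Gamma^2\kappa\mu\le\Lambda m$, a contradiction. ∎

The next lemma replaces the acceleration rule of Karp and Miller. It is essential that the required gain $\Gamma$ does not depend on the number of steps in which it was made.

**LEMMA 3.5.** *Let $x=x_0\to\dots\to x_k=y$, where $k\ge1$ and $x$ is sound. Suppose that, for some live pair $(W,S)$,*
$$\Omega(x)=\Omega(y)=W,\qquad y\ge x+\Gamma\mathbf 1_S. \tag{4}$$
*Let $(g_t)$ be the stream of this pair, and let $U=W\cup\operatorname{supp}g_q^-$. Then $y+\omega_U$ is sound and has a higher level than $y$.*

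*Proof.* Since $W_k=W$, the sequence $W_t$ has period $k$ from the start. We repeat the given steps, launching a new copy of the stream after each round. For $r\ge0$ and $0\le s\le k$, put
$$x_s^r=x_s+\sum_{0\le j<r}g^-_{jk+s}.$$

Suppose that $x_s^r$ is sound and $s<k$. By parts 1 and 3 of Lemma 3.2, the state $x_{s+1}+\sum_{j<r}g^+_{jk+s}$ is sound. By (S2), it dominates $x^r_{s+1}$, because $x_{s+1}$ is $\omega$ on $W_{s+1}=W_{jk+s+1}$. So $x_{s+1}^r$ is sound.

Next, (4) gives $y\ge x+g_0^-$, and hence
$$x_k^r=y+\sum_{1\le j\le r}g^-_{jk}\ \ge\ x_0^{r+1}.$$
By induction from $x_0^0=x$, all the states $x_s^r$ are sound. We have $g_{jk}=g_q$ whenever $j$ is a positive multiple of $q$. Thus $y+\lfloor r/q\rfloor g_q^-$ is sound for every $r$, and so is $y+\omega_U$.

For the level, note that $W_t$ is periodic from the start and has eventual period $q$. Hence $W_{q+t}=W_t$ for all $t$. We claim that
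$$f^t(U)\supseteq W_t\cup\operatorname{supp}g^-_{q+t}.$$
This holds for $t=0$. If it holds for $t$, then $g_{q+t}$ is a sum of $f^t(U)$-periods. So $f^{t+1}(U)$ contains $W_{t+1}\cup\operatorname{supp}g^+_{q+t}$, and (S2) gives the claim for $t+1$. By (S3), $f^t(U)\supsetneq W_t$ for every $t$, and (1) applies. ∎

### 3.4 The algorithm

Write $\mathcal I=B_0+P_0^*$, and let $R$ be the union of the supports of the vectors in $P_0$. The downward closure of $\mathcal I$ is represented by the *roots* $b+\omega_R$, for $b\in B_0$. We grow a forest from these roots. A node labelled $y$ is treated by the first applicable rule.

1. If a proper ancestor has the same label, the node is a leaf.
2. If a proper ancestor $x$, joined to $y$ by ordinary edges only, satisfies (4) for some live pair, choose one such ancestor and pair. The node receives the single child $y+\omega_U$, by an *acceleration edge*.
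3. Otherwise the node receives all successors of $y$ as children, by *ordinary edges*.

*Proof of Theorem 3.1.* We first bound the size of the forest. Consider any finite path from a root. By Lemmas 3.2 and 3.5, all its labels are sound. Ordinary edges preserve the level and acceleration edges increase it. Thus the acceleration edges cut the path into at most $n+1$ *segments*.

Mark the first node of each segment. After a marked node $x$, mark the first later node of the same segment that is $(\|x\|+\Gamma)$-rich, if there is one. The norms of the marked nodes increase within a segment.

Choose $N\ge2\kappa\Lambda\Gamma$ that also bounds the norms of the roots. It can be taken elementary in the input size. A marked node $x$ is not itself $(\|x\|+\Gamma)$-rich. So, by Lemma 3.4, the unmarked nodes directly following it have norm at most $\Lambda(\|x\|+\Gamma)$. One more edge multiplies the norm by at most $\kappa$. Consequently, all nodes up to and including the next marked one have norm at most $N\|x\|$. In particular, the $i$th marked node of the path, counting from $0$, has norm at most $N^{i+1}$.

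Suppose that $x$ and a later node $y$ are marked nodes of one segment, with $\Omega(x)=\Omega(y)$ and $x\le y$. Since $y$ is $(\|x\|+\Gamma)$-rich, (4) holds. So rule 1 or rule 2 applies at $y$, and $y$ ends its segment.

Discard the at most $n+1$ marked nodes that end a segment. Encode each remaining marked node in $\mathbb N^{2n+2}$: replace $\omega$ by $(0,1)$, replace a finite entry $a$ by $(a+1,0)$, and append $(s,n-s)$, where $s\in\{0,\dots,n\}$ numbers the segment. By the previous paragraph, the resulting sequence is bad. The entries of its $j$th member are at most $(N^{n+3})^{j+1}$.

Fact 2.3 now gives an Ackermannian bound on the number of marked nodes, and hence on all norms along the path. By rule 1, only the last label of the path can repeat an earlier one. The depth of the forest is therefore Ackermannian. By Lemma 3.2(1), so are its branching and the time needed to construct it.

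Let $D$ be the union of the sets ${\downarrow}y$ over all labels $y$. By soundness, $D\subseteq\mathit{COV}$. Also, $D$ is downward closed and contains $\mathcal I$. It remains to show that $D$ is closed under transitions.

Given $x\in D$, take a maximal label $y\ge x$, and a node of least depth with this label. Rule 1 does not apply there, by minimality of the depth. Rule 2 does not apply, by maximality of $y$. So all successors of $y$ are labels. By Lemma 3.2(1), every transition from $x$ ends in $D$. Hence $D=\mathit{COV}$. ∎

### 3.5 Application to the LRF problem

**COROLLARY 3.6.** *$\mathrm{LinRF}^{\downarrow}$ is in ACKERMANN. For a positive instance, an LRF and a supporting invariant can be computed.*

*Proof.* The transitions with source in $\mathit{COV}$ form the union, over the labels $y$, of the sets $\{(x,x')\in\mathcal Q:x\le y\}$. This is a multi-path integer loop without a precondition. For such loops, existence of an LRF can be decided, and one can be synthesized, in exponential time [3]. ∎

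The same argument applies to any kind of termination witness whose existence is decidable for multi-path integer loops without preconditions. The lexicographic-linear ranking functions of [3] are an example.

The theorem also yields relational invariants.

**COROLLARY 3.7.** *Let $\gamma_1,\dots,\gamma_n$ be affine forms with integer coefficients. Consider a single-path loop whose state space is the set of points of $\mathbb Z^d$ where all these forms are non-negative. Among its inductive invariants that are finite disjunctions of conjunctions of bounds $\gamma_i(x)\le c$, there is a strongest one, and it is computable.*

*Proof.* Let $\gamma=(\gamma_1,\dots,\gamma_n)$. By Fact 2.1, the images under $\gamma$ of the initial set and of the transition relation have the form $B+P^*$, with non-negative bases and periods. The algorithm uses nothing else about a loop. The invariants in question are exactly the sets $\gamma^{-1}(D)$, where $D$ is a downward-closed inductive invariant of the image. ∎

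For one class of loops we obtain the exact reachable set.

**COROLLARY 3.8.** *Suppose that the transition constraints of a loop over $\mathbb N$, including its guard, have the form $Ex'\le Fx+a$ with non-negative matrices $E$ and $F$. Then its reachable set is computable, and it is decidable whether its reachable transitions have an LRF.*

*Proof.* A transition remains a transition if its source is increased or its target decreased. Hence $\mathit{COV}$ is the downward closure of the reachable set, and the two sets have the same successors. These successors form a downward-closed set, which Lemma 3.2(1) computes from $\mathit{COV}$. The reachable set is its union with $\mathcal I$. Now apply [3] as before. ∎

## 4 Hardness for Invariant-Supported LRFs

**THEOREM 4.1.** *$\mathrm{LinRF}^{\downarrow}$ is ACKERMANN-hard, even for deterministic loops with partially-specified input.*

The loop in our reduction first builds up a large capacity. It then simulates a machine in such a way that every loss in the simulation reduces the capacity. An infinite lossy computation must therefore settle into an exact, bounded run of the machine.

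### 4.1 Linear machines and their cycles

A *linear machine* has a finite directed graph, a vector $r$ of integer registers, and two integer matrices $M$ and $G$. Each edge $e$ carries an integer vector $u_e$. A configuration consists of a node and register values with $Gr\ge0$. A move along $e$ replaces $r$ by $Mr+u_e$, provided that the result is again a configuration. A *cycle* is a non-empty run that returns to its first configuration.

Undecidability of the existence of cycles is due to Karimov, Ouaknine and Worrell [12] and to Zhao, Zhao and Gan [24]. We need an explicit bound on the size of the cycle, so we include a proof. It is a variant of the construction in [24]. The clocks and slots are their idea, and the register that forces a visit to zero goes back to Wang and Tan [23].

**LEMMA 4.2.** *From a deterministic two-counter machine $K$, started with zero counters, one can construct in polynomial time a linear machine with a node* home *such that:*

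1. *if the linear machine has a cycle, then $K$ halts;*
2. *if $K$ halts in $T\ge1$ steps, then there is a cycle through $(\text{home},0)$ on which all registers have absolute value $O(T^4)$, with a constant independent of $K$.*

*Proof.* There are three *clocks* $(x_i,v_i)$ and four further registers $m,c_1,c_2,d$. The guard is
$$x_i\ge0,\qquad x_i+v_i\ge0,\qquad 0\le c_j\le m.$$
The quantity $s=m+\sum_i(2x_i+v_i)$ is non-negative. It vanishes exactly when all registers other than $d$ vanish.

*Clocks.* Every move applies an *action* $a$ to each clock. Its effect is
$$v'=v+a,\qquad x'=x+v+\varepsilon_a.$$
The table lists the five actions and the resulting change in $\Phi=x-v(v-1)/2$.

| $a$ | $1$ | $0$ | $-1$ | $-2$ | $-3$ |
|---|---|---|---|---|---|
| $\varepsilon_a$ | $0$ | $0$ | $1$ | $0$ | $1$ |
| $\Phi'-\Phi$ | $0$ | $v$ | $2v$ | $3v-3$ | $4v-5$ |

Call a clock *doomed* if $v<0$ and $\Phi<0$. A doomed clock never returns to $v=0$. Indeed, $\Phi$ cannot increase while $v<0$, and $v$ rises by at most $1$ per move. At the first time with $v\ge0$ we would have $v=0$ and $x=\Phi<0$, against the guard.

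*Slots.* A *slot* consists of a first move, a self-loop taken some number $k\ge0$ of times, and a last move. The last move increments $m$. The three clocks play the following roles.

| role | first move | self-loop | last move | role in the next slot |
|---|---|---|---|---|
| rising | $1$ | $1$ | $1$ | turning |
| turning | $0$ | $-2$ | $-3$ | braking |
| braking | $1$ | $1$ | $0$ | rising |

The graph keeps track of the roles by counting slots modulo $3$. We say that the machine is *in phase* $\mu\ge1$ if $m=\mu$, all three clocks have $\Phi=0$, and the rising, turning and braking clocks have $v=0,\mu,-\mu$ respectively. A slot begun in phase $\mu$ ends with
$$
\begin{array}{lll}
\text{rising:}& v=k+2,&\Phi=0,\\
\text{turning:}& v=\mu-2k-3,&\Phi=\mu+3k(\mu-k)+4(\mu-2k)-5=(3k+5)(\mu-k-1),\\
\text{braking:}& v=k+1-\mu,&\Phi=k+1-\mu.
\end{array}
$$
If $k<\mu-1$, the braking clock is doomed. If $k>\mu-1$, the turning clock is doomed. If $k=\mu-1$, the slot has $\mu+1$ moves and ends in phase $\mu+1$. In this last case $\Phi\ge0$ throughout, which implies the two guards on each clock.

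*Instructions.* An increment of $c_j$ is a slot whose last move adds $1$ to $c_j$. An instruction that tests $c_j$ for zero, and otherwise decrements it, offers two branches.

- The non-zero branch is a slot whose last move subtracts $1$ from $c_j$.
- The zero branch consists of two slots. The first adds $1$ to $c_j$ at every move. The second subtracts $1$ at every move but the last.

Suppose that the zero branch begins in phase $\mu$ and its slots have the correct lengths. The first slot adds $\mu+1$ to $c_j$ and ends with $m=\mu+1$. The guard permits this exactly when $c_j$ was zero. The second slot restores $c_j$.

*The rest of the graph.* The node home has a *wait* self-loop, with all actions $0$. Its only other outgoing edge, *start*, increments $m$, applies the actions $0,1,-1$, and leads to the first instruction. Taken with $s=0$, it establishes phase $1$.

The halting label of $K$ is a *cleanup* node. Its self-loops allow any combination of actions, together with decrements of any subset of $m,c_1,c_2$. An edge with all actions $0$ leads from cleanup to home.

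Finally, $d'=d+2s-1$ on a wait, and $d'=d+2s+1$ on every other move. All moves have the same linear part, as required.

*Proof of 1.* The register $d$ changes at every move, so it decreases somewhere on any cycle. This can happen only on a wait with $s=0$. Begin the cycle there. Further waits preserve $s=0$ and decrease $d$, so the start edge is eventually taken, with $s=0$.

No clock is ever doomed, since the cycle returns to $s=0$. Hence, until cleanup is first reached, all slots have the correct length and $K$ is simulated faithfully. The cycle can return home only through cleanup. So $K$ halts.

*Proof of 2.* Start from zero and simulate $K$ with slots of the correct lengths. We reach cleanup in a phase $\mu\le2T+1$. Then do the following in parallel.

- Apply action $1$ to the braking clock $\mu$ times.
- Apply action $-2$ to the turning clock $\mu$ times, and then action $1$ another $\mu$ times. After $i\le\mu$ of these moves it has $\Phi=3i(\mu-i)\ge0$.
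- Decrement $m$ and the positive counters together until they vanish.

A clock that has reached $(0,0)$ receives action $0$. After $2\mu$ moves we have $s=0$, and we return home.

There have been $O(T^2)$ moves, and all registers other than $d$ have stayed $O(T^2)$ in absolute value. So $0<d=O(T^4)$. Waiting $d$ times closes the cycle. ∎

### 4.2 The reduction

Fix a language in ACKERMANN and an input $w$. Two-counter machines simulate Turing machines with elementary overhead. So we can construct, primitive recursively, a machine $K$ that runs forever if $w$ is in the language, and otherwise halts in Ackermannian time. We can also compute a number $k$ such that, in the halting case, the registers on the cycle of Lemma 4.2 are at most $\mathrm{Ack}(k)$ in absolute value.

The capacity is produced by the classical weak computation of Ackermann's function (cf. [14]). It uses non-negative counters $Z,H_1,\dots,H_k$. Below, "loop" means any number of repetitions.
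$$
\begin{aligned}
\mathsf G_1:\quad&\text{loop}\{Z\mathrel{-}=1;\ H_1\mathrel{+}=2\};\ \ \text{loop}\{H_1\mathrel{-}=1;\ Z\mathrel{+}=1\}\\
\mathsf G_{j+1}:\quad&\text{loop}\{Z\mathrel{-}=1;\ H_{j+1}\mathrel{+}=1\};\ \ Z\mathrel{+}=1;\ \ \text{loop}\{H_{j+1}\mathrel{-}=1;\ \mathsf G_j\}
\end{aligned}
$$
By induction, $\mathsf G_j$ has no infinite run from any counter values. It also has a run that changes $Z=s$ into $Z=F_j(s)$, with $H_1,\dots,H_j$ zero at both ends.

The *prefix* is the program $Z\mathrel{+}=k;\ \mathsf G_k$. We view it as a graph whose edges add vectors $\delta_e$ to the vector $y=(Z,H_1,\dots,H_k)$. Join its exit to home, and add a dummy edge into its entry. Put $u_e=0$ on all edges outside the linear machine, and $\delta_e=0$ on all edges outside the prefix.

The variables of our loop are the counters $y$, a flag $A_e$ for each edge, a step counter $Y$, and vectors $p,\bar p$ with one entry per register. Let $r$ abbreviate $p-Z\mathbf 1$, and let $r'$ abbreviate $p'-Z'\mathbf 1$. The constraints are
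$$\sum_eA_e=\sum_eA'_e=1,\qquad \sum_{e\text{ enters }\nu}A_e=\sum_{e\text{ leaves }\nu}A'_e\quad\text{for each node }\nu, \tag{5}$$
$$y'=y+\sum_eA'_e\delta_e,\qquad r'=Mr+\sum_eA'_eu_e,\qquad Gr'\ge0,\qquad Y'=Y+1, \tag{6}$$
$$p+\bar p=2Z\mathbf 1,\qquad p'+\bar p'=2Z'\mathbf 1. \tag{7}$$
As in [2, 4], the flags select one edge at each step. Initially the flag of the dummy edge is $1$ and all other variables are $0$.

*Suppose that $K$ halts.* The loop can run the prefix up to $Z=\mathrm{Ack}(k)$, keeping $r=0$. It can then repeat the cycle of Lemma 4.2 forever, with $p=Z\mathbf 1+r$ and $\bar p=Z\mathbf 1-r$. So no invariant supports an LRF.

*Suppose that $K$ does not halt.* We claim that there is no infinite lossy computation. Assume that there is one. By (5), it never loses its flag, so it follows a path in the graph. This path must leave the prefix, since otherwise the same edges, taken without losses, would form an infinite run of the prefix.

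After that, $Z$ never increases, so it is eventually constant. From then on, (7) excludes any loss in $p$ or $\bar p$. Thus $r$ follows an infinite run of the linear machine, with all registers in $[-Z,Z]$. This run contains a cycle, contradicting Lemma 4.2.

The tree of lossy computations is finitely branching, so it is finite by König's lemma. Hence $\mathit{COV}$ is finite. If $Y_{\max}$ is the largest value of $Y$ in $\mathit{COV}$, then $\mathit{COV}$ supports the LRF $Y_{\max}-Y$.

This proves hardness for non-deterministic loops with a single initial state.

### 4.3 Deterministic loops

Following an idea of [4], we let an uninitialized variable make the choices. Number the edges $0,\dots,E-1$. Add variables $O$ and $R$, with the constraints
$$O'=O,\qquad O=E\cdot R'+\sum_e e\,A'_e .$$
Initially $R=0$ and $O$ is free. Division of $O$ by $E$ determines both $R'$ and the next edge, so the new loop is deterministic.

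If $K$ does not halt, then $Y_{\max}-Y$ is still supported, because lossy computations of the new loop project to lossy computations of the old one.

If $K$ halts, let $x_0,x_1,\dots$ be the infinite computation of the old loop, and let $e_t$ be the edge taken from $x_t$. By induction, the new $\mathit{COV}$ contains $(x_t,O,0)$ for every value of $O$. For the induction step, take an arbitrarily large $O\equiv e_t\pmod E$ and then use downward closure.

In particular, the transitions from $(x_t,e_t,0)$ to $(x_{t+1},e_t,0)$ all have their source in $\mathit{COV}$. Suppose that $\rho$ ranks them, and let $\lambda$ be its coefficient of $O$. Then $\rho(x_t,0,0)$ decreases by at least $1$ at each step, while remaining at least $-|\lambda|E$. This is impossible, and Theorem 4.1 follows. ∎

## 5 Finding versus Checking

The lower bounds of [2] apply equally to checking a given function. Theorem 4.1 does not.

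**THEOREM 5.1.** *Given a single-path loop over $\mathbb N$ and an affine function $\rho$, deciding whether some downward-closed inductive invariant supports $\rho$ is in TOWER.*

*Proof.* The transitions on which $\rho$ fails are the solutions of one of two systems of integer inequalities. Apply Fact 2.1 to each. Some failing transition has its source in $\mathit{COV}$ if and only if one of the bases does. It therefore suffices to decide whether $z\in\mathit{COV}$ for a given $z\in\mathbb N^n$.

Say that $x$ *covers $z$ in $T$ steps* if $x=x_0\to\dots\to x_T\ge z$. By Lemma 3.2(1), $z\in\mathit{COV}$ exactly when some root covers $z$. We adapt Rackoff's induction [19], with the level in place of the number of $\omega$'s.

First, if $x$ covers $z$ in $T$ steps, then so does some finite $y\le x$ with $\|y\|\le\kappa^T\|z\|$. For one step, Lemma 3.2(1) gives $h\in\mathcal Q$ with $h^-\le x$ and $h^+\ge z$. Its base and at most $n\|z\|$ of its periods suffice to keep the target above $z$. The source of this smaller transition is the required $y$. For more steps, iterate backwards, using Lemma 3.2(3) with $g=0$.

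Define
$$\ell_{n+1}=0,\qquad \ell_j=\ell_{j+1}+3^n+\bigl(\kappa^{\,3^n+\ell_{j+1}}\|z\|+2\bigr)^n.$$
We show, by downward induction on $j$, that a state of level at least $j$ that covers $z$ does so within $\ell_j$ steps. For $j=n+1$ there are no such states.

Let $x_0\to\dots\to x_T\ge z$ be a shortest covering sequence from a state of level at least $j$. Its states are distinct. Put $\mu=\kappa^{\ell_{j+1}}\|z\|$. For an index $s<T-\ell_{j+1}$, let $W=\Omega(x_s)$, and let $S$ be the set of positions at which $x_s$ exceeds $\mu$.

Suppose that $\operatorname{lev}(S)>\operatorname{lev}(W)$. By induction, $x_s+\omega_S$ covers $z$ within $\ell_{j+1}$ steps. So does a finite state below it of norm at most $\mu$. That state is below $x_s$, contradicting the minimality of $T$.

Hence, by (1), $f^t(S)=f^t(W)$ for some $t$, and therefore for $t=3^n$. Repeated use of Lemma 3.2(2) gives $\|x_{s+3^n}\|\le\kappa^{3^n}\mu$, provided that $s+3^n\le T$. Thus all states $x_t$ with $3^n\le t<T-\ell_{j+1}$ obey this bound. Counting such states gives $T\le\ell_j$.

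The number $\ell_0$ is bounded by a tower of $O(n)$ exponentials in the input size. Exhaustive search to this depth proves the theorem. ∎

## 6 Loops with Two Paths

**THEOREM 6.1.** *For two-path loops over $\mathbb N$ with a single initial state, it is undecidable whether some downward-closed inductive invariant supports an LRF.*

*Proof.* Boundedness of reset Petri nets is undecidable [8]. We present such a net as a finite graph whose edges increment, decrement or reset one of the non-negative counters $c_1,\dots,c_k$. The counters are initially zero, and the question is whether their reachable values are bounded.

We first make all resets use the same linear map. Add counters $d_1,\dots,d_k$, initially zero. Replace each reset of $c_i$ by a visit to a new node, whose self-loops move one unit from $c_j$ to $d_j$ for $j\ne i$. This node is left by a *flush* edge, which performs $c'=d$ and $d'=0$. The outcome is at most that of the reset, and equality is possible. Add also an idle self-loop at every original node. All operations are monotone, so neither these changes nor losses affect boundedness.

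Encode the graph by flags as in (5). One path performs the flush edges, and the other performs the remaining edges. Add variables $Y$ and $V$, initially zero, and add to both paths the constraints
$$Y\le V,\qquad Y'=Y+1,\qquad V'\le c_1+\dots+c_k.$$
These never block a lossy simulation of the net, since $Y$ can be lowered to zero.

If the net is bounded, then $\mathit{COV}$ is finite and supports $Y_{\max}-Y$.

Otherwise there is an original node such that, for every $N$, the set $\mathit{COV}$ contains a state with the idle flag of that node, with $\sum_ic_i\ge N$, and with $Y=V=0$. An idle step from this state can set $Y=1$ and $V=N$, changing nothing else. So the coefficients of a supported LRF $\rho$ satisfy $\lambda_Y+N\lambda_V\le-1$ for every $N\ge0$. It follows that $\lambda_Y\le-1$ and $\lambda_V\le0$.

Further idle steps raise $Y$ to $N$. By downward closure, $\mathit{COV}$ contains the state with the same flag, with $c=d=0$, and with $Y=V=N$. The idle step is enabled there, so $\rho$ must be non-negative at this state. But its value tends to $-\infty$ as $N$ grows. Hence no LRF is supported. ∎

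## 7 Related work

The survey [5] covers termination and ranking functions for linear-constraint programs. Here we compare our results with work on counter systems.

Lossy computations form a well-structured transition system. Membership of a given state in $\mathit{COV}$ is therefore decidable by backward search [1], even with several paths. That method does not compute $\mathit{COV}$, and for reset nets and lossy counter machines the corresponding set is not computable [8, 15].

Extensions of the Karp–Miller procedure are known for strongly increasing affine nets [10] and for very-well-structured systems [6]. They assume forms of strict monotonicity, which our loops lack: under $2X'\le X+20$, the states $18$ and $19$ have the same successors. The cover is also computable for vector addition systems with one zero test [7], by a different method. The alternative between activities and prices in Lemma 3.3 is in the spirit of the duality in von Neumann's growth model [17].

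Ackermann-hardness for lossy counter machines [21] combines weak computation with a budget that losses can only reduce. The observation that an infinite run under such a budget is eventually exact appears in [15]. Those machines have zero tests or resets as instructions. In Section 4, the cycle construction of [24] takes their place. Our reduction also shows that finiteness of $\mathit{COV}$ is ACKERMANN-hard, whereas boundedness of Petri nets is in EXPSPACE [19].

## 8 Concluding Remarks

For single-path loops over $\mathbb N$, downward-closed invariants admit complete inference. The associated ranking problem is Ackermann-complete, and it becomes undecidable when a second path is allowed.

The complexity of checking a given function is still not settled. It is EXPSPACE-hard [2], and we have placed it in TOWER. The prices of Lemma 3.3 are not used in Section 5 and might give a better bound. It would also be useful to know the exact complexity of $\mathrm{LinRF}^{\downarrow}$ for a small, fixed number of variables. Finally, our results do not address the questions of [2] about convex polyhedral invariants or invariants with a prescribed number of conjuncts.
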